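\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cF{{\mathcal F}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\bk{{\mathbf k}}

\title{The Value of a Frozen Costate: Optimal Attacks on Wide Random Networks for Every Fixed Backpropagation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training spends most of its backpropagations on the attack. The YOPO algorithm lowers this cost by freezing the costate of the deep layers while it updates the perturbation. How strong can an attack be for a given number of backpropagations through each layer? We answer this question exactly for fully connected networks of fixed depth $T$ at Gaussian initialization, with $\ell_2$ perturbations of radius $\rho$ on the unit sphere. The input dimension and the ratio of width to dimension both tend to infinity. The attack may be any algorithm that accesses the hidden weights through a bounded number of matrix--vector products. For every such budget, the optimal value solves an explicit finite-dimensional variational problem, and a frozen-costate method with annealed activations comes arbitrarily close to it. No concavity is assumed. The formula shows what freezing is worth. For ReLU networks, in the limit of high accuracy, free first-layer steps save at most a fraction $1/T+\rho$ of the full backpropagations. For sigmoid networks, freezing the costate of layer $k$ after a single full backpropagation loses only a fraction $O(4^{-k})$ of the attack's value, uniformly in the depth.
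\end{abstract}

\section{Introduction}

A small change to the input of a deep network can move its output a long way. The standard defense is to train on perturbed inputs, found by an iterative attack such as projected gradient descent (PGD) \cite{madry}. Every iteration of the attack passes through the whole network, so the attack dominates the cost of training.

Zhang et al.\ \cite{yopo} treated the network as a control system and observed that the perturbation enters only the Hamiltonian of the first layer. Their algorithm, YOPO-$m$-$n$, computes the costate $m$ times and takes $n$ cheap steps with each frozen costate. Seidman, Fazlyab, Preciado and Pappas \cite{seidman} gave its first convergence analysis. They assume a strongly concave inner problem and bound the error caused by freezing, and they ask how approximate adversaries behave in overparameterized networks. An upper bound on this error leaves open the questions behind the method. How many backpropagations can frozen steps replace? Is there a better way to spend the same computation?

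Without concavity, worst-case analysis is discouraging: even stationary points of smooth min-max problems can require exponentially many queries \cite{bcch}. Random networks offer a nonconcave setting in which precise answers are possible. Gradient attacks are known to change the sign of their output \cite{ds}, even in one step \cite{bcgt,bbc,mwadv}. Those results do not identify the strongest attack for a budget. For the related problem of optimizing a spherical spin glass, algorithms that move outward by orthogonal increments \cite{subag,montanari,ams,sellke} approach a threshold that Lipschitz algorithms cannot pass \cite{hs}. That theory concerns the limit of many iterations, and it has no layers whose costs could be counted separately.

In this paper we find the exact optimum for every fixed budget, layer by layer, on wide networks with independent Gaussian weights (Theorem~\ref{thm:main}). The converse covers every algorithm that makes a bounded number of matrix--vector products with the weights, on any vectors and in any order. A matching attack uses only partial passes that start their backward phase from frozen costates. In this model, then, freezing costates is an optimal way to allocate computation among the layers. We then compute the gain from each frozen step when there are many rounds (Theorem~\ref{thm:rate}). It is governed by the share of the network's nonlinearity that lies in the recomputed layers. To our knowledge, the optimal value for a fixed budget was not known even when all passes are full. The results concern the adversary's problem at initialization, and not the training dynamics.

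Our attack takes its orthogonal increments from the spin glass algorithms above. The proof uses Gaussian conditioning \cite{bolthausen,bm}, in the form familiar from query lower bounds \cite{sar}. The closest precedent for the converse is the optimality of message passing among first-order methods in statistical estimation \cite{cmw}, particularly its proof by orthogonalization \cite{mwopt}.

\textbf{Preliminaries and Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $Z$ for a standard normal variable. Scalar functions act entrywise on vectors. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability. For vectors they refer to the norm.

\section{The Adversary's Problem}

Consider a network with $T$ hidden layers of width $w$ and input $z\in\R^d$:
\begin{equation}\label{eq:net}
h_0=z,\qquad h_t=\frac{\sigma_t(W_th_{t-1})}{\sqrt w}\quad(t=1,\dots,T),\qquad F(z)=\langle a,h_T\rangle .
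\end{equation}
The activations are Lipschitz and scaled so that $\E\sigma_t(Z)^2=1$. As in the theory of overparameterized adversarial training \cite{gao,zpd}, inputs lie on the unit sphere. Fix a unit vector $x$ and a radius $\rho\in(0,\sqrt2)$. For a binary label and a loss that decreases with the margin, the inner problem of robust training is, up to the sign of $a$,
\begin{equation}\label{eq:adv}
\text{maximize } F(z)\quad\text{subject to}\quad \|z\|=1,\quad \|z-x\|\le\rho .
\end{equation}
The last constraint says that $\langle z,x\rangle\ge\sqrt{q_\circ}$, where $q_\circ=(1-\rho^2/2)^2$.

An \emph{attack} knows $x$, $a$ and the activations, and has an independent random seed. It accesses $W_t$ through \emph{forward products} $v\mapsto W_tv$ and \emph{backward products} $v\mapsto W_t^\top v$. The layer, the direction and the vector may be any measurable function of what it has seen. All other computation is free. The attack outputs a feasible point of \eqref{eq:adv}. The model includes PGD, YOPO, momentum, restarts, and surrogate derivatives in the backward pass \cite{athalye}.

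\section{An Annealed Frozen-Costate Algorithm}

The costates of the system \eqref{eq:net} obey
\[
p_T=a,\qquad p_{t-1}=W_t^\top\big(\sigma_t'(W_th_{t-1})\odot p_t\big)/\sqrt w ,
\]
and $p_0=\nabla F(z)$. A \emph{sweep of depth $k$} runs the state recursion up to layer $k$ and then runs the costate recursion down from the stored value of $p_k$. A \emph{schedule} is a list of depths $\bk=(k_1,\dots,k_N)$ with $k_1=T$. PGD has the schedule $(T,\dots,T)$. YOPO-$m$-$n$ repeats $m$ times the block $(T,1,\dots,1)$ of length $n$. At sweep $j$, layer $t$ was last refreshed in sweep
\[
\tau_t(j)=\max\{j'\le j: k_{j'}\ge t\}.
\]

Our algorithm differs from YOPO in two ways. It builds $z$ from orthogonal increments. It also replaces each activation by its average over the part of $z$ that has not yet been chosen. For $r\in[0,1]$ define
\[
\sigma_{t,r}(g)=\E\,\sigma_t(g+\sqrt{1-r}\,Z),\qquad \kappa_t(r)=\E\,\sigma_{t,r}(\sqrt r Z)^2 .
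\]
The function $\kappa_t$ is the dual activation of \cite{dfs}. It is the power series whose coefficients are the squared Hermite coefficients of $\sigma_t$. It satisfies $\kappa_t(1)=1$ and $\kappa_t'(r)=\E\,\sigma_{t,r}'(\sqrt rZ)^2$. Put
\[
\xi_0(q)=q,\qquad \xi_t=\kappa_t\circ\xi_{t-1},\qquad \xi=\xi_T,\qquad \lambda_t=\kappa_t'\circ\xi_{t-1},
\]
so that $\xi'=\lambda_1\cdots\lambda_T$.

\medskip
\noindent\textbf{Algorithm 1 (annealed frozen-costate attack).} The inputs are a schedule $\bk$ and levels $q_\circ\le q_1<\dots<q_N<q_{N+1}=1$. Choose a unit vector $e_0\perp x$, and set $z_1=\sqrt{q_\circ}\,x+\sqrt{q_1-q_\circ}\,e_0$ and $p_T=a$. For $j=1,\dots,N$:
\begin{enumerate}
\item Set $h_0=z_j$. For $t=1,\dots,k_j$, set $r_t=\xi_{t-1}(q_j)$, $g_t=W_th_{t-1}$ and $h_t=\sigma_{t,r_t}(g_t)/\sqrt w$.
\item Keep $p_{k_j}$ frozen. For $t=k_j,\dots,1$, set $p_{t-1}=W_t^\top(\sigma_{t,r_t}'(g_t)\odot p_t)/\sqrt w$.
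\item Let $e_j$ be the normalized component of $p_0$ orthogonal to $x,e_0,\dots,e_{j-1}$. If that component vanishes, use any unit vector orthogonal to them. Set $z_{j+1}=z_j+\sqrt{q_{j+1}-q_j}\,e_j$.
\end{enumerate}
Output $z_{N+1}$.
\medskip

The output is feasible. Annealing changes only the entrywise operations, so a sweep uses the same products as an ordinary pass of its depth.

\section{Optimality Analysis of Frozen-Costate Attacks}

We follow two quantities through the network: how much of the final state the attack has anticipated with its forward products, and how much of the final costate it has anticipated with its backward products. Each obeys a recursion of inequalities, and Algorithm 1 makes them equalities. Proofs are in the appendix.

\begin{assumption}\label{as:act}
Each $\sigma_t$ is Lipschitz, not affine, continuously differentiable outside a finite set, and satisfies $\E\sigma_t(Z)^2=1$.
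\end{assumption}

After scaling, this includes ReLU, sigmoid, tanh and ELU. We set $\sigma_t'=0$ at the exceptional points. Such a function is not a polynomial, so all derivatives of $\kappa_t$ are positive on $(0,1)$. Both $\kappa_t$ and $\kappa_t'$ are continuous on $[0,1]$.

\begin{assumption}\label{as:net}
The entries of $W_1,\dots,W_T$ and $a$ are independent standard Gaussians. The depth, the activations and $\rho$ are fixed, while $d\to\infty$ and $w/d\to\infty$.
\end{assumption}

The ratio $w/d$ may diverge arbitrarily slowly.

\begin{assumption}\label{as:budget}
The total number of products made by the attack is bounded independently of $d$ and $w$.
\end{assumption}

We state three lemmas under these assumptions, for an attack whose sequence of layers and directions is fixed. Append to the attack a forward pass of \eqref{eq:net} at its output $z$, and let $h_t$ denote the states in that pass. Number the products $i=1,2,\dots$. Let $\cF_t$ and $\cB_t$ be the times of the forward and backward products at layer $t$. Apply Gram--Schmidt to the vectors submitted within each of these sets, and call the results $v_i$. A redundant vector is replaced by any new orthogonal direction. The products with the $v_i$ determine the original answers.

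\begin{lemma}\label{lem:cond}
On a possibly larger probability space there are independent standard Gaussian vectors $y_0=a,y_1,y_2,\dots$, independent of the seed, such that $v_i$ is a function of the seed and $y_0,\dots,y_{i-1}$. For $h$ in the span of $\{v_\ell:\ell\in\cF_t,\ \ell\le i\}$,
\begin{equation}\label{eq:cond}
W_th=\sum_{\ell\in\cF_t,\,\ell\le i}\langle v_\ell,h\rangle y_\ell+\sum_{\ell\in\cB_t,\,\ell\le i}\langle y_\ell,h\rangle v_\ell+O_P(1)\|h\| .
\end{equation}
The same holds for $W_t^\top$ with $\cF_t$ and $\cB_t$ exchanged.
\end{lemma}

The next lemma expresses the value of an arbitrary attack through finitely many coordinates of the final state and costate. For $i\in\cF_t$ let $c_i=\langle v_i,h_{t-1}\rangle$, and put $G_t=\sum_{i\in\cF_t}c_iy_i$. Set $\cB_{T+1}=\{0\}$ and $\gamma_0=1$. For $t=T,\dots,1$ and $i\in\cB_t$ define
\[
b_i=\frac{\langle y_i,h_{t-1}\rangle}{\sqrt d},\qquad
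\gamma_i=\frac1{\sqrt w}\Big\langle v_i,\ \sigma_t'(G_t)\odot\sum_{\ell\in\cB_{t+1}}\gamma_\ell y_\ell\Big\rangle .
\]

\begin{lemma}\label{lem:value}
We have $\|h_t\|=1+o_P(1)$, all $b_i$ and $\gamma_i$ are $O_P(1)$, and
\[
F(z)/\sqrt d=\sum_{i\in\cB_1}\gamma_ib_i+o_P(1).
\]
\end{lemma}

Let $\cE_i\subset\R^d$ be spanned by $x$, the $v_\ell$ with $\ell\in\cF_1$, and the $y_\ell$ with $\ell\in\cB_1$, for $\ell\le i$. Let $Q(i)$ be the squared norm of the projection of $z$ onto $\cE_i$. Put $s_t(i)=\sum_{\ell\in\cB_t,\,\ell\le i}\gamma_\ell^2$, so that $s_{T+1}\equiv1$.

\begin{lemma}\label{lem:info}
For $i\in\cB_t$,
\[
s_t(i)\le\lambda_t(Q(i-1))\,s_{t+1}(i)+o_P(1).
\]
For $i\in\cB_1$, also $b_i^2=Q(i)-Q(i-1)+o_P(1)$.
\end{lemma}

These bounds compete. The attack learns more about the final gradient once it has committed more of $z$, but only the uncommitted part of $z$ can profit from what it learns. For a schedule $\bk$ and levels $q_\circ\le q_1\le\dots\le q_{N+1}=1$, put $S_0=0$ and
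\begin{equation}\label{eq:V}
S_j=\prod_{t=1}^T\lambda_t(q_{\tau_t(j)}),\qquad
J_{\bk}(q)=\sum_{j=1}^N\sqrt{(q_{j+1}-q_j)(S_j-S_{j-1})},\qquad
V(\bk)=\max_qJ_{\bk}(q).
\end{equation}

\begin{theorem}[Optimal attack for a budget]\label{thm:main}
Under Assumptions \ref{as:act}--\ref{as:budget}, the following hold.
\begin{enumerate}
\item[(a)] The output of Algorithm 1 satisfies $F(z)/\sqrt d=J_{\bk}(q)+o_P(1)$. The supremum of $J_{\bk}$ over the levels allowed in the algorithm is $V(\bk)$.
\item[(b)] Every attack whose backward products occur in the order given by $\bk$ satisfies $F(z)/\sqrt d\le V(\bk)+o_P(1)$.
\item[(c)] Every attack that makes at most $M_t\ge1$ backward products at layer $t$, in any adaptively chosen order, satisfies
\[
F(z)/\sqrt d\le\max\big\{V(\bk):\ \#\{j:k_j\ge t\}\le M_t\text{ for all }t\big\}+o_P(1).
\]
\end{enumerate}
\end{theorem}

By (a), both bounds are sharp. Freezing enters the formula in just one place: the factor $\lambda_t$ is evaluated at the level where layer $t$ was last refreshed. Any bounded number of additional forward products has no effect. With one backpropagation the optimum is $\max_{q_\circ\le q\le1}\sqrt{(1-q)\xi'(q)}$.

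We now use the formula to study the hyperparameters of YOPO. Fix a cut $1\le k<T$, where YOPO has $k=1$. A \emph{round} is one full sweep followed by $n-1$ sweeps of depth $k$. Let $V_{m,n}$ be the value of $m$ rounds, and let $V_{m,\infty}=\sup_nV_{m,n}$. Inserting or deepening a sweep cannot lower $V$ (Lemma~\ref{lem:poly}). Hence $V_{m,1}$ is the optimum with $m$ backward products at every layer. Likewise, $V_{m,\infty}$ is the supremum over all attacks in our model with at most $m$ backward products at layer $k+1$.

Define
\[
\beta(q)=\frac{\sum_{t\le k}\lambda_t'(q)/\lambda_t(q)}{\sum_{t\le T}\lambda_t'(q)/\lambda_t(q)},\qquad
R_n(q)=\sum_{0\le\ell<n}\beta(q)^\ell,\qquad
\alpha=\frac{(1-q_\circ)\xi''(1)}{\xi'(1)}\in(0,\infty].
\]
Thus $\beta\in(0,1)$ is the share of the nonlinearity that lies in the first $k$ layers. If $\alpha>1$, let $q_*$ be the unique root of $(q-q_\circ)\xi''(q)=\xi'(q)$ in $(q_\circ,1)$. Otherwise let $q_*=1$. Put
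\[
V_\infty=\sqrt{(q_*-q_\circ)\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq .
\]
This has the form of the algorithmic threshold for spherical spin glasses \cite{sellke,hs}. We do not claim that it gives the global maximum of \eqref{eq:adv}.

\begin{theorem}[Value of a frozen step]\label{thm:rate}
Under Assumption \ref{as:act}, $\sup_{\bk}V(\bk)=V_\infty$. Fix $n\in\{1,2,\dots,\infty\}$ and let $m\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha>1$, then
\[
m\,(V_\infty-V_{m,n})\to C_n:=\left(\int_{q_*}^1\sqrt{\frac{\xi'''(q)}{4\sqrt{\xi''(q)}\,R_n(q)}}\,dq\right)^2\in(0,\infty).
\]
\item[(b)] If $\alpha<1$, then, with $\beta=\beta(1)$,
\[
(V_\infty-V_{m,n})^{1/m}\to\vartheta_n(\alpha):=(\alpha\beta)^n+\alpha(1-\beta)\frac{1-(\alpha\beta)^n}{1-\alpha\beta}.
\]
\end{enumerate}
\end{theorem}

In case (a), a round at level $q$ is worth $1+\beta+\dots+\beta^{n-1}$ full backpropagations. In both cases every additional frozen step improves the limit, and the improvements decay geometrically. Seidman et al.\ \cite{seidman} predicted and observed that a large $n$ harms training with YOPO. Theorem~\ref{thm:rate} does not contradict this, since it describes the best use of the same products. It shows that even the best use saturates, and it says where.

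\begin{corollary}\label{cor:examples}
Suppose Assumption \ref{as:act} holds and $T\ge2$.
\begin{enumerate}
\item[(a)] Let every $\sigma_t(g)=\sqrt2\max(g,0)$ and let $k=1$. Let $m_n(\varepsilon)$ be the least $m$ with $V_{m,n}\ge V_\infty-\varepsilon$. Then $\lim_{\varepsilon\to0}m_\infty(\varepsilon)/m_1(\varepsilon)$ exists and is at least $1-1/T-\rho$. It tends to $1-1/T$ as $\rho\to0$.
\item[(b)] Let all layers share an activation with $\chi:=\kappa'(1)<1$ and $\kappa''(1)<\infty$. Then for all $N$ and $1\le k<T$,
\[
V_{1,N}\ge\Big(1-\frac{\kappa''(1)\rho^2\chi^{k-1}}{1-\chi}\Big)V_{N,1}.
\]
The scaled logistic sigmoid satisfies these conditions with $\chi\le1/4$.
\end{enumerate}
\end{corollary}

At small radii every ReLU layer contributes equally to the nonlinearity, so refreshing only the first recovers only its share. When the layers contract, the deep ones see almost the same input throughout the attack, and propagating through them once is nearly enough.

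\section{Conclusion}

We have determined the strongest attack on a wide Gaussian network for every fixed layerwise budget of backpropagations. Frozen-costate sweeps suffice to approach it, and their benefit depends on how the nonlinearity is distributed over depth. The small benefit for ReLU networks suggests that the practical success of YOPO relies on features outside this model, such as the structure of trained weights or the modest accuracy that training needs. It would be useful to find the counterpart of \eqref{eq:V} along a training trajectory, for widths proportional to the dimension, and for $\ell_\infty$ perturbations.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
At a given time, let $P^F$ and $P^B$ project onto the spans of the forward and backward vectors used so far at layer $t$. Put $U_t=(I-P^B)W_t(I-P^F)$. We show by induction that, given the past, $W_t-U_t$ is known and the $U_t$ are independent, each distributed as a standard Gaussian matrix projected in this way.

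Suppose the next product $i$ is forward at layer $t$, and write $\Pi_i=P^B$. Its new information is $U_tv_i$. This is a standard Gaussian vector in the range of $I-\Pi_i$, independent of the new remainder $U_t(I-v_iv_i^\top)$. Add an independent standard Gaussian vector in the range of $\Pi_i$ to obtain $y_i$. Then $y_i$ is standard Gaussian and independent of the past. Backward products are symmetric, with $\Pi_i=P^F$. This completes the induction, and summing over the products made so far gives
\[
W_t=\sum_{\ell\in\cF_t}(I-\Pi_\ell)y_\ell v_\ell^\top+\sum_{\ell\in\cB_t}v_\ell y_\ell^\top(I-\Pi_\ell)+U_t .
\]
Each $\Pi_\ell$ has bounded rank and is independent of $y_\ell$, so $\Pi_\ell y_\ell=O_P(1)$. Since $U_th=0$, we obtain \eqref{eq:cond}.
\end{proof}

The coefficients $c_i$ and $\gamma_i$ depend on the entire run. We therefore need a law of large numbers that is uniform in them. For deterministic $c\in\R^{\cF_t}$ and $\gamma\in\R^{\cB_{t+1}}$, put
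\begin{equation}\label{eq:phipsi}
\phi_t=\sigma_t\Big(\sum_{\ell\in\cF_t}c_\ell y_\ell\Big),\qquad
\psi_t=\sigma_t'\Big(\sum_{\ell\in\cF_t}c_\ell y_\ell\Big)\odot\sum_{\ell\in\cB_{t+1}}\gamma_\ell y_\ell .
\end{equation}
For $f\in\{\phi_t,\psi_t\}$ let $f^{(i)}=\E[f\mid y_0,\dots,y_i]$, and let $\mathsf m_i(f)$ be the second moment of one entry of $f^{(i)}$. Random coefficients are always substituted \emph{after} these expectations are taken. If $\|c\|=1$ and $r=\sum_{\ell\le i}c_\ell^2$, independence gives
\begin{equation}\label{eq:moments}
\mathsf m_i(\phi_t)=\kappa_t(r),\qquad \mathsf m_i(\psi_t)=\kappa_t'(r)\sum_{\ell\le i}\gamma_\ell^2 .
\end{equation}

\begin{lemma}\label{lem:lln}
Fix $C$ and let $\Theta=\{1/2\le\|c\|\le2,\ \|\gamma\|\le C\}$. Then $\mathsf m_i(f)$ is continuous on $\Theta$. Uniformly on $\Theta$, and for every $\ell\le i$ with $v_\ell\in\R^w$,
\[
\|f^{(i)}\|^2/w=\mathsf m_i(f)+o_P(1),\qquad \langle v_\ell,f-f^{(i)}\rangle=o_P(\sqrt w).
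\]
If random coefficients converge in probability to a point of $\Theta$, replacing them by that point changes $f$ by $o_P(\sqrt w)$.
\end{lemma}

\begin{proof}
For fixed coefficients the entries are i.i.d., so the first estimate is the law of large numbers. Given the seed and $y_0,\dots,y_i$, the vector $v_\ell$ is fixed. The entries of $f-f^{(i)}$ are then independent and centered, and their largest conditional variance is $O_P(\log w)$. Chebyshev's inequality gives the second estimate.

Now consider the oscillation of one entry of $f$ as the coefficients range over a ball of radius $\delta$ about a point of $\Theta$. It tends to zero almost surely as $\delta\to0$, since the argument of $\sigma_t'$ almost surely avoids the exceptional points. It grows at most linearly in the Gaussian variables, so it also tends to zero in $L^2$. By Jensen's inequality the same holds for $f^{(i)}$. This gives continuity. Cover $\Theta$ by finitely many balls on which these $L^2$ norms are at most $\varepsilon$. By the law of large numbers, with probability tending to one, $f$ and $f^{(i)}$ vary by at most $2\varepsilon\sqrt w$ over each ball. The remaining claims follow.
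\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
The derivatives $\sigma_t'$ are bounded, so with probability tending to one all $\gamma_i$ are bounded by a constant. Put $b_0=F(z)/\sqrt d$. We prove by induction on $t$ that $\|h_{t-1}\|=1+o_P(1)$ and that $b_i=O_P(1)$ for $i\in\cB_t$. For $t=1$ this holds because $y_i\in\R^d$ when $i\in\cB_1$.

By \eqref{eq:cond},
\[
W_th_{t-1}=G_t+\Delta,\qquad \Delta=\sqrt d\sum_{i\in\cB_t}b_iv_i+O_P(1)=O_P(\sqrt d).
\]
Since $d/w\to0$,
\begin{equation}\label{eq:state}
h_t=\sigma_t(G_t)/\sqrt w+o_P(1).
\end{equation}
Also $\sum_{i\in\cF_t}c_i^2=\|h_{t-1}\|^2=1+o_P(1)$, so Lemma~\ref{lem:lln} gives $\|h_t\|=1+o_P(1)$.

Let $\ell\in\cB_{t+1}$ and $E=\int_0^1\sigma_t'(G_t+u\Delta)\,du-\sigma_t'(G_t)$. Then
\begin{equation}\label{eq:three}
\sqrt d\,b_\ell=\frac{\langle y_\ell,\sigma_t(G_t)\rangle}{\sqrt w}
+\frac{\langle y_\ell\odot\sigma_t'(G_t),\Delta\rangle}{\sqrt w}
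+\frac{\langle y_\ell\odot E,\Delta\rangle}{\sqrt w}.
\end{equation}

For the first term, condition on $(y_i)_{i\in\cF_t}$ and regard $c$ as a parameter with $\|c\|\le2$. The term is a centered Gaussian process in $c$. Its variance at $c=0$ is $\sigma_t(0)^2$, and its increments have standard deviation $O_P(1)\|c-c'\|$. The dimension of $c$ is bounded, so Dudley's entropy bound shows that the supremum of its absolute value is $O_P(1)$.

For the third term, consider the entries of $G_t$ that lie within $\delta$ of an exceptional point or exceed $1/\delta$ in size. By the Glivenko--Cantelli theorem for half-spaces, their fraction is at most $O(\delta)+o_P(1)$, uniformly over $1/2\le\|c\|\le2$. Near all other values $\sigma_t'$ is uniformly continuous. Moreover $\|\Delta\|^2/w=o_P(1)$. Hence, for each $\varepsilon>0$, only an $o_P(1)$ fraction of the entries of $E$ exceed $\varepsilon$ in size. The entries are bounded, so $\|E\|_4^4/w=o_P(1)$ and $\|y_\ell\odot E\|\le\|y_\ell\|_4\|E\|_4=o_P(\sqrt w)$. The third term is therefore $o_P(\sqrt d)$.

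Thus \eqref{eq:three} becomes
\[
b_\ell=\sum_{i\in\cB_t}\frac{\langle y_\ell\odot\sigma_t'(G_t),v_i\rangle}{\sqrt w}\,b_i+o_P(1)=O_P(1),
\]
which completes the induction. Multiplying by $\gamma_\ell$ and summing gives $\sum_{\cB_{t+1}}\gamma_\ell b_\ell=\sum_{\cB_t}\gamma_ib_i+o_P(1)$. Apply this for $t=T,\dots,1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Put $r_t(i)=\sum_{\ell\in\cF_t,\,\ell\le i}c_\ell^2$, and extend $\kappa_t$ and $\kappa_t'$ as constants beyond $1$. Clearly $r_1(i)\le Q(i)$. Evaluate \eqref{eq:phipsi} at the actual coefficients. By \eqref{eq:state} and Lemma~\ref{lem:lln},
\[
c_\ell=\langle v_\ell,\phi_t^{(i)}\rangle/\sqrt w+o_P(1)\qquad(\ell\in\cF_{t+1},\ \ell\le i).
\]
These $v_\ell$ are orthonormal. Bessel's inequality, Lemma~\ref{lem:lln} and \eqref{eq:moments} give $r_{t+1}(i)\le\kappa_t(r_t(i))+o_P(1)$. Hence $r_t(i)\le\xi_{t-1}(Q(i))+o_P(1)$ for all $t$ and $i$.

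In the same way, $\gamma_\ell=\langle v_\ell,\psi_t^{(i)}\rangle/\sqrt w+o_P(1)$ for $\ell\in\cB_t$ with $\ell\le i$. Bessel's inequality gives
\[
s_t(i)\le\kappa_t'(r_t(i))\,s_{t+1}(i)+o_P(1).
\]
At a backward product $r_t(i)=r_t(i-1)$, which proves the first claim.

For $i\in\cB_1$, the vector $y_i$ is independent of $\cE_{i-1}$, a space of bounded dimension. So $y_i/\sqrt d$ is within $o_P(1)$ of a unit vector spanning $\cE_i\cap\cE_{i-1}^\perp$. This proves the second claim.
\end{proof}

These lemmas lead to a relaxation of \eqref{eq:V}. We show next that the relaxation is exact. Call $(q,s)$ \emph{admissible} if $q$ is as in \eqref{eq:V}, $0=s_0\le s_1\le\dots\le s_N$, and $s_j\le S_j$. Its \emph{value} is $\sum_j\sqrt{(q_{j+1}-q_j)(s_j-s_{j-1})}$.

\begin{lemma}\label{lem:poly}
The largest admissible value is $V(\bk)$, and it does not decrease when a sweep is inserted after the first or is deepened. There are optimal levels $q$ and a convex, nondecreasing, piecewise linear function $s$ on $[q_\circ,1]$ such that $s=0$ on $[q_\circ,q_1]$, $s\le\xi'$, $V(\bk)=\int\sqrt{s'}$, and
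\begin{equation}\label{eq:tight}
s(q_{j+1})\le S_j,\quad\text{with equality if }q_{j+1}<1 .
\end{equation}
\end{lemma}

\begin{proof}
Write $P_j=(q_{j+1},s_j)$ and $g(u,v)=\sqrt{uv}$. The function $g$ is concave and superadditive on the positive quadrant, and the value is $\sum_jg(P_j-P_{j-1})$. By compactness, we can choose a maximizer that has the largest $\sum_j(q_j+s_j)$ among all maximizers.

Suppose $j$ is the last index with $s_j<S_j$. If $j=N$, we can raise $s_N$, contrary to our choice. If $j<N$, then $s_{j+1}=S_{j+1}\ge S_j>s_j$. The concave function $P\mapsto g(P-P_{j-1})+g(P_{j+1}-P)$ is maximal at $P_{j+1}$. So moving $P_j$ slightly toward $P_{j+1}$ does not lower the value. It preserves admissibility, since raising a level only raises the $S_i$. This again contradicts our choice. Thus $s_j=S_j$ for all $j$, and the maximum is $V(\bk)$.

Next let $\Lambda$ be the least concave majorant of the points $(s_j,q_{j+1})$. It is nondecreasing, and $\Lambda(0)=q_1$ because $s_1>0$. Replacing each $q_{j+1}$ by $\Lambda(s_j)$ preserves admissibility. It does not lower the value, by superadditivity on each linear piece of $\Lambda$. Hence no point moves. The function $\Lambda$ is strictly increasing until it reaches $1$. Let $s$ be the inverse of that part, extended by zero. This gives \eqref{eq:tight} and the integral formula. On $[q_j,q_{j+1}]$ we have $s\le S_j\le\xi'(q_j)\le\xi'$.

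Finally, deepening a sweep raises the $S_j$, and an inserted sweep can be assigned a repeated point.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
There are finitely many possible sequences of layers and directions. For each one, consider the attack that imitates the given attack as long as it follows that sequence, and otherwise finishes the sequence arbitrarily. By a union bound over these attacks, it suffices to treat a fixed sequence.

Starting from $i_1\in\cB_1$, let $i_{t+1}$ be the last element of $\cB_{t+1}$ before $i_t$. If this chain stops before layer $T$, Lemma~\ref{lem:info} gives $\gamma_{i_1}=o_P(1)$, and we discard that product. If all are discarded, then $F(z)=o_P(\sqrt d)$. Otherwise number the remaining products $j=1,\dots,N$, and write $i_t(j)$ for their chains. Each $i_t(j)$ is nondecreasing in $j$.

Put $k_1=T$ and $k_j=\max\{t:i_t(j)\ne i_t(j-1)\}$. Two chains that meet agree at all deeper layers. So for $j\ge2$, we have $k_j\ge t$ exactly when $i_t(j)\ne i_t(j-1)$. It follows that
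\[
\#\{j:k_j\ge t\}\le|\cB_t|,\qquad i_t(j)=i_t(\tau_t(j))\le i_1(\tau_t(j)).
\]
In case (b), this construction returns the given schedule.

Put $q_j=Q(i_1(j)-1)$, $q_{N+1}=1$ and $s_j=\sum_{j'\le j}\gamma_{i_1(j')}^2$. The levels are nondecreasing, and $q_1\ge\langle x,z\rangle^2\ge q_\circ$. We have $s_{t+1}(i_t(j))=s_{t+1}(i_{t+1}(j))$ for $t<T$. Applying Lemma~\ref{lem:info} along each chain therefore gives
\[
s_j\le\prod_{t}\lambda_t\big(Q(i_t(j)-1)\big)+o_P(1)\le S_j+o_P(1),\qquad
b_{i_1(j)}^2\le q_{j+1}-q_j+o_P(1).
\]
By Lemma~\ref{lem:value}, $F(z)/\sqrt d$ is at most $o_P(1)$ plus the value of the admissible pair $(q,(\min(s_j,S_j))_j)$. Lemma~\ref{lem:poly} bounds that value by $V(\bk)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Regard the appended forward pass as sweep $N+1$, at level $1$. If product $i$ belongs to sweep $j$, define
\[
\Sigma_i=\xi_{t-1}(q_j)\quad(i\in\cF_t),\qquad
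\Sigma_i=\prod_{t'\ge t}\lambda_{t'}(q_{\tau_{t'}(j)})\quad(i\in\cB_t).
\]
Along each set $\cF_t$ or $\cB_t$, these numbers are positive and strictly increasing. Let $\bar c_i$ (forward) or $\bar\gamma_i$ (backward) be the square roots of their successive increments, starting from zero. Put $\bar\gamma_0=1$. Then $\sum_{\cF_t}\bar c_i^2=1$. Evaluate $\phi_t$ and $\psi_t$ at these deterministic coefficients. We prove two statements by induction on time.
\begin{enumerate}
\item[(i)] Up to $o_P(1)$, the vector submitted at time $i$ is $\phi_{t-1}^{(i)}/\sqrt w$ if $i\in\cF_t$ with $t\ge2$, and $\psi_t^{(i)}/\sqrt w$ if $i\in\cB_t$.
\item[(ii)] Up to $o_P(\sqrt w)$, the answer is $\sum_{\ell\in\cF_t,\ell\le i}\bar c_\ell y_\ell$ if $i\in\cF_t$, and $\sum_{\ell\in\cB_t,\ell\le i}\bar\gamma_\ell y_\ell$ if $i\in\cB_t$ with $t\ge2$.
\end{enumerate}

Statement (i) follows from (ii) at earlier times. Indeed, the smoothing in $\sigma_{t,r}$ is exactly the average over the later $y_\ell$, and the stored costate is the latest answer in $\cB_{t+1}$, or $a$ if $t=T$. The errors remain negligible because $\sigma_{t,r}$ is Lipschitz and, for $r<1$, $\sigma_{t,r}'$ is bounded and Lipschitz. For the entrywise product we use the same fourth-moment bound as after \eqref{eq:three}.

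Now assume (i) up to time $i$. The vectors $\phi^{(\ell)}$ and $\psi^{(\ell)}$ are martingales in $\ell$. By \eqref{eq:moments} and the law of large numbers, two submitted vectors from the same set, at times $\ell\le\ell'$, have inner product $\Sigma_\ell+o_P(1)$. For $\cF_1$ this holds exactly by construction. The limiting Gram matrix is positive definite, so its Cholesky factor is the limit of the empirical ones. Hence the inner product of $v_\ell$ with the vector submitted at time $\ell'\ge\ell$ tends to $\bar c_\ell$ or $\bar\gamma_\ell$.

This identifies the first sum in \eqref{eq:cond}. The second sum is $O_P(\sqrt d)$ for $i\in\cF_1$. In the other cases it is $o_P(\sqrt w)$ by the law of large numbers, because $\phi_{t-1}^{(i)}$ is uncorrelated with $y_\ell$ for $\ell\in\cB_t$, and $\psi_t^{(i)}$ is uncorrelated with $y_\ell$ for $\ell\in\cF_t$. This proves (ii).

Let $i\in\cB_1$ belong to sweep $j$. The same calculation shows that $p_0$ is the sum of $\sum_{\ell\in\cB_1,\ell\le i}\bar\gamma_\ell y_\ell$, a vector in the span of $z_1,\dots,z_j$, and an error $o_P(\sqrt d)$. Step 3 removes that span. By induction on $j$, it also removes the earlier $y_\ell$ up to $o_P(\sqrt d)$, and leaves $e_j=y_i/\sqrt d+o_P(1)$. Therefore $b_i=\sqrt{q_{j+1}-q_j}+o_P(1)$.

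The Cholesky limit for the appended pass gives $c_i\to\bar c_i$ in probability. Suppose that $\gamma_\ell\to\bar\gamma_\ell$ on $\cB_{t+1}$. By Lemma~\ref{lem:lln}, $\gamma_i=\langle v_i,\psi_t\rangle/\sqrt w+o_P(1)$ on $\cB_t$. Pairing the vector submitted at time $i\in\cB_t$ with $\psi_t/\sqrt w$ gives
\[
\sum_{\ell\in\cB_t,\,\ell\le i}\bar\gamma_\ell\gamma_\ell=\Sigma_i+o_P(1)=\sum_{\ell\in\cB_t,\,\ell\le i}\bar\gamma_\ell^2+o_P(1).
\]
So $\gamma_i\to\bar\gamma_i$ on $\cB_t$, and by downward induction on $\cB_1$. There $\bar\gamma_i=\sqrt{S_j-S_{j-1}}$, so Lemma~\ref{lem:value} gives the limit $J_{\bk}(q)$. Finally, $J_{\bk}$ is continuous and strictly increasing levels are dense.
\end{proof}

The remaining proofs are deterministic.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The function $(q-q_\circ)\xi''-\xi'$ is negative at $q_\circ$ and strictly increasing, so $q_*$ is well defined. Let $\bar s$ be linear from $(q_\circ,0)$ to $(q_*,\xi'(q_*))$ and equal to $\xi'$ afterward. It is convex, it lies strictly below $\xi'$ on $[q_\circ,q_*)$, and $V_\infty=\int\sqrt{\bar s'}$. The function $\zeta=1/(2\sqrt{\bar s'})$ is continuous and nonincreasing, with $\zeta(1)=0$ if $\xi''(1)=\infty$. The finite measure $\nu=-d\zeta+\zeta(1)\delta_1$ is supported on $[q_*,1]$. On $(q_*,1)$ it has density $\nu'=\xi'''/(4(\xi'')^{3/2})$.

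\emph{An upper bound on $V$.} Take $s$ from Lemma~\ref{lem:poly}, and put $D=\xi'-s\ge0$. Concavity of the square root gives $\sqrt{s'}\le\sqrt{\bar s'}+\zeta(s'-\bar s')$. Integrating by parts,
\begin{equation}\label{eq:dual}
V_\infty-V(\bk)\ge\int D\,d\nu\ge0 .
\end{equation}

\emph{A lower bound on $V$.} Let $s$ instead be any strictly increasing, absolutely continuous function with $s(q_\circ)=0$. Define \emph{greedy levels} by $q_1=q_\circ$ and $s(q_{j+1})=\min(S_j,s(1))$. They are nondecreasing and satisfy \eqref{eq:tight}. Take $s_j=s(q_{j+1})$ and then raise the last level to $1$. The resulting pair is admissible, so Cauchy--Schwarz gives
\begin{equation}\label{eq:greedy}
V(\bk)\ge\int_{q_\circ}^{q_{N+1}}\sqrt{s'},
\end{equation}
where $q_{N+1}$ is the last greedy level. A round that starts at $q$ either reaches level $1$ or raises $s$ by at least $\xi'(q)-s(q)$.

Write $\xi'=AL$, where $A=\prod_{t\le k}\lambda_t$ and $L=\prod_{t>k}\lambda_t$. Then $\beta=A'L/\xi''$, and in a round that starts at $q$ we have $S_j=A(q_j)L(q)$.

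\emph{Part (a): the length of a round.} Consider a sequence of nondecreasing functions $s$ and levels satisfying \eqref{eq:tight}. Suppose that $D=\xi'-s$ and $D'$ tend to zero locally uniformly on $(q_*,1)$. Fix a compact interval $I\subset(q_*,1)$. At any point $q'$ of a round that starts at $q$,
\[
D(q')\ge A(q')\,(L(q')-L(q)).
\]
Since $L$ is strictly increasing, the lengths of the rounds that meet $I$ tend to zero uniformly. Let $u_\ell$ be the distance covered in the first $\ell$ sweeps of such a round. Expanding $s(q+u_{\ell+1})=A(q+u_\ell)L(q)$ to first order gives
\[
u_{\ell+1}=(1+o(1))\big(D(q)/\xi''(q)+\beta(q)u_\ell\big),\qquad u_0=0 .
\]
Near $I$, $\beta$ is bounded away from $1$. So, uniformly in $n$, the round has length
\begin{equation}\label{eq:round}
u=(1+o(1))\,R_n(q)D(q)/\xi''(q).
\end{equation}

\emph{Part (a): attaining $C_n$.} Let $n$ be finite. Take $\varphi\in C^1[q_\circ,1]$ with $\varphi(q_\circ)=0$ and $\varphi>0$ elsewhere. Use the greedy levels of $s=\bar s-\varepsilon\varphi$, and let $\varepsilon\to0$. Fix a small $\delta>0$.

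The number of rounds that start below $q_*-\delta$ stays bounded. Rounds that start within $\delta$ of $q_*$ or $1$ raise $s$ by at least a constant times $\varepsilon$, except possibly the last. Their number is therefore at most $\iota(\delta)/\varepsilon+O(1)$, where $\iota(\delta)\to0$ as $\delta\to0$. The other rounds obey \eqref{eq:round} with $D=\varepsilon\varphi$. Hence level $1$ is reached in
\[
\frac{1+o(1)}{\varepsilon}\int_{q_*}^1\frac{\xi''}{R_n\varphi}\,dq
\]
rounds. Since $\bar s'$ is bounded below by a positive constant, $\int\sqrt{s'}=V_\infty-\varepsilon\int\varphi\,d\nu+O(\varepsilon^2)$. By \eqref{eq:greedy},
\[
\limsup_m\, m(V_\infty-V_{m,n})\le\int\varphi\,d\nu\ \int_{q_*}^1\frac{\xi''}{R_n\varphi}\,dq .
\]

The right side equals $C_n$ for the function $\varphi=\sqrt{\xi''/(R_n\nu')}$ on $[q_*,1)$ with $\varphi(1)=0$. To approach it by allowed functions, truncate it to $[1/K,K]$, approximate it in $L^1(\nu+\xi''dq)$ on $[q_*,1]$ by smooth functions with values in that interval, and extend these to $[q_\circ,q_*]$. Then let $K\to\infty$ and use dominated convergence. The constants $C_n$ are finite by Cauchy--Schwarz, because $\xi''$ and $\nu'$ are integrable. Letting $n\to\infty$ covers the case $n=\infty$.

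\emph{Part (a): optimality of $C_n$.} Take the functions $s$ of Lemma~\ref{lem:poly} for $m$ rounds. If $n=\infty$, allow any finite number $n_m$ of sweeps per round and use $R_{n_m}\le R_\infty$. By the preceding step and \eqref{eq:dual}, $\int D\,d\nu\to0$. The functions $s$ are convex and uniformly bounded, and $\nu'>0$. So they converge to $\xi'$ locally uniformly on $(q_*,1)$. By convexity their one-sided derivatives converge locally uniformly as well.

For large $m$ the rounds thus cover $I$ and satisfy \eqref{eq:round}. On a round of length $u$ that meets $I$, the function $D$ varies by $o(u)$. That round contributes at least $(1-o(1))u^2\xi''\nu'/R_n$ to \eqref{eq:dual}. There are at most $m$ rounds, so Cauchy--Schwarz gives
\[
\liminf_m\, m(V_\infty-V_{m,n})\ge\Big(\int_I\sqrt{\xi''\nu'/R_n}\,dq\Big)^2 .
\]
Let $I$ increase to $(q_*,1)$.

\emph{Part (b).} Whenever $\alpha\le1$, the function $\bar s$ is linear with slope $\mu=\xi'(1)/(1-q_\circ)$. Its greedy levels tend to $1$, since $\xi'>\bar s$ on $[q_\circ,1)$. Together with \eqref{eq:dual}, \eqref{eq:greedy} and part (a), this proves $\sup V=V_\infty$ in every case. The case $T=1$ is included by taking $n=1$, $A=1$ and $L=\xi'$.

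Now let $\alpha<1$. As $u,u'\downarrow0$,
\begin{equation}\label{eq:linear}
\frac{\xi'(1)-A(1-u)L(1-u')}{\mu}=(1+o(1))\,\alpha\big(\beta u+(1-\beta)u'\big).
\end{equation}
For finite $n$, each greedy round therefore multiplies $1-q$ by $\vartheta_n(\alpha)+o(1)$. With \eqref{eq:greedy}, this gives $\limsup(V_\infty-V_{m,n})^{1/m}\le\vartheta_n(\alpha)$. Letting $n\to\infty$ covers $n=\infty$.

For the reverse bound, take finite $n$ and optimal levels. Put $\Gamma=V_\infty-V_{m,n}$ and $u_j=1-q_j$. For $0\le j\le N$, superadditivity gives
\[
V_{m,n}\le\sqrt{(q_{j+1}-q_\circ)S_j}+\sqrt{u_{j+1}(\xi'(1)-S_j)}
\le V_\infty-\frac{\big(\sqrt{\mu u_{j+1}}-\sqrt{\xi'(1)-S_j}\big)^2}{2\sqrt\mu}.
\]
The second step applies $2\sqrt{\mu XY}=\mu X+Y-(\sqrt{\mu X}-\sqrt Y)^2$ to both terms. So for each $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$ with
\[
u_{j+1}\ge(1-\varepsilon)(\xi'(1)-S_j)/\mu-K_\varepsilon\Gamma .
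\]
Put $\alpha_\varepsilon=(1-\varepsilon)^2\alpha$ and $\tilde u_j=\min(u_j,\delta)$. For small enough $\delta$, monotonicity and \eqref{eq:linear} give
\[
\tilde u_{j+1}\ge\alpha_\varepsilon\big(\beta\tilde u_j+(1-\beta)\tilde u_{\tau_T(j)}\big)-K_\varepsilon\Gamma\qquad(j\ge1).
\]
The case $j=0$ of the previous inequality gives $\tilde u_1=\delta$ for large $m$. Iterating,
\[
0=\tilde u_{N+1}\ge\delta\,\vartheta_n(\alpha_\varepsilon)^m-K_\varepsilon\Gamma/(1-\alpha).
\]
The constants do not depend on $n$, and $\vartheta_n\ge\vartheta_\infty$. Taking $m$-th roots and letting $\varepsilon\to0$ finishes the proof for every $n\le\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(a) For ReLU, $\kappa'(q)=1-\arccos(q)/\pi$ \cite{dfs}. Thus $\kappa''(q)=1/(\pi\sqrt{1-q^2})$ and $\alpha=\infty$. Theorem~\ref{thm:rate} gives $m_n(\varepsilon)\sim C_n/\varepsilon$. The limiting ratio is $C_\infty/C_1$, which lies between the infimum and the supremum of $1-\beta$ on $(q_\circ,1)$.

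Put $\omega=\kappa'(q)\in[1/2,1)$. Since $\kappa'\le1$ and $\kappa(1)=1$, we have $\xi_{t-1}(q)\ge q$. Hence
\[
\frac{\lambda_t'}{\lambda_t}=\frac{\kappa''(\xi_{t-1})}{\kappa'(\xi_{t-1})}\,\xi_{t-1}'\ge\kappa''(q)\,\omega^{t-1}=\frac{\lambda_1'}{\lambda_1}\,\omega^t .
\]
Bernoulli's inequality, $\omega^{-T}\ge1+T(1-\omega)/\omega$, now gives
\[
\beta\le\frac{1-\omega}{\omega(1-\omega^T)}\le\frac1T+\frac{1-\omega}{\omega}\le\frac1T+\rho .
\]
The last step uses $\arccos(q)/\pi\le\frac12\sqrt{1-q}$ and $1-q_\circ\le\rho^2$.

As $q\to1$, we have $\xi_{t-1}'(q)\to1$ and $1-\xi_{t-1}(q)\sim1-q$. All the ratios $\lambda_t'/\lambda_t$ are then asymptotically equal, so $\beta\to1/T$. Since $q_\circ\to1$ as $\rho\to0$, the second claim follows.

(b) Take an optimal admissible pair for $N$ full sweeps and multiply $s$ by $L(q_\circ)/L(1)$. The result is admissible for one round of $N$ sweeps. So
\[
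V_{1,N}\ge\sqrt{L(q_\circ)/L(1)}\,V_{N,1}\ge\frac{L(q_\circ)}{L(1)}\,V_{N,1}.
\]
Since $1-\xi_{t-1}(q_\circ)\le\chi^{t-1}\rho^2$, we have $\lambda_t(q_\circ)/\lambda_t(1)\ge1-\kappa''(1)\rho^2\chi^{t-2}$. These ratios lie in $[0,1]$, so their product over $t>k$ is at least one minus the sum of their deficits. This is the stated bound. The unscaled logistic function has derivative at most $1/4$, Gaussian second moment at least $1/4$, and bounded second derivative. So $\chi\le1/4$ and $\kappa''(1)<\infty$.
\end{proof}

\end{document}
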